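\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Arc-Consistent CNF Translations of Size $O(n\log n)$ for Pseudo-Boolean Constraints with a Fixed Number of Distinct Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Arc-Consistent Translations with Few Distinct Coefficients}
\institute{}
\maketitle

\begin{abstract}
A Pseudo-Boolean (PB) constraint is a linear equality or inequality in Boolean unknowns. In general, PB equalities have no small CNF translations on which unit propagation maintains arc-consistency. The standard arc-consistent translation, through decision diagrams, can have size $n^{\Omega(k)}$ even when the $n$ variables carry only a fixed number $k$ of distinct coefficients.

We give an arc-consistent translation of size $O(n\log n)+(2k)^{O(k)}n$, however large the coefficients are. For fixed $k$ it consists of sorting networks and a part of linear size. The construction extends to systems of equalities, inequalities and congruences with $k$ distinct columns, with an extra term that depends on their bit length. It is an analogue, for unit propagation, of Lenstra's theorem on integer programming in fixed dimension.

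We also treat arbitrary constraints that depend only on the numbers of true literals in $k$ disjoint classes. For $k=O(\log n/\log\log n)$, such constraints have polynomial-size arc-consistent translations if and only if the extendibility of partial assignments can be tested by polynomial-size Boolean circuits.
\end{abstract}

\section{Introduction}

A Pseudo-Boolean constraint (PB-constraint) compares a weighted sum of literals with an integer:
\[
 a_1x_1+\cdots+a_nx_n\ \{\le,=,\ge\}\ b .
\]
A solver can handle such a constraint with a dedicated algorithm, or it can replace the constraint by clauses and call a SAT solver. The second approach works best when the translation is \emph{arc-consistent}. This means that, under every partial assignment, unit propagation reports a conflict if no solution remains, and otherwise finds every forced literal.

Inequalities have polynomial-size arc-consistent translations \cite{BBR}. Equalities are harder. Aavani, Mitchell and Ternovska \cite{AMT} observed that an efficient arc-consistent encoding of all equalities would solve Subset Sum. They proposed a small translation through congruences, and counted special equalities on which it propagates well. This leaves the problem of finding broad classes of equalities for which small size and full arc-consistency can both be guaranteed.

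We consider the number $k$ of distinct coefficients. This number tends to be small in applications, and several encodings are designed for that case \cite{AMS,JMM}. Testing a partial assignment is then an integer program in $k$ unknowns, which Lenstra's algorithm \cite{Lenstra} solves quickly. This does not by itself give a translation. Unit propagation has only the power of monotone circuits, and there are polynomial-time propagators that no polynomial-size CNF simulates \cite{BKNW}. To our knowledge, all earlier size bounds for arc-consistent translations of these equalities, with unrestricted coefficients, have an exponent of $n$ that grows with $k$.

We prove two results.
\begin{enumerate}
\item Every PB-constraint with $k$ distinct coefficients has an arc-consistent translation of size
\[
 O(n\log n)+(2k)^{O(k)}\,n
\]
(Theorem~\ref{thm:main}). For fixed $k$, this is the size of the sorting-network translation of one cardinality constraint. It remains polynomial for $k=O(\log n/\log\log n)$. The method also handles a conjunction of equalities, inequalities and congruences with $k$ distinct columns, and makes the \emph{whole conjunction} arc-consistent. In that case the size has an extra term that depends on the bit length.

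\item Suppose that a constraint, linear or not, depends only on the numbers of true literals in $k$ disjoint classes. Any circuit with $T$ gates that tests feasibility from bounds on these numbers, written in binary, yields an arc-consistent translation of size $nT(\log n)^{O(k)}$ (Theorem~\ref{thm:general}). The circuit need not be monotone. So for $k=O(\log n/\log\log n)$ the hardness argument of \cite{AMT} has a converse: computational hardness is the only obstacle to small arc-consistent translations (Corollary~\ref{cor:iff}).
\end{enumerate}
For comparison, we show that ordered decision diagrams can need $\Omega(n^{k/2})$ nodes for each fixed even $k\ge4$. Our results are asymptotic, and the constants are large. We do not determine the best possible dependence on $k$.

Section~\ref{sec:back} fixes notation and states the known results that we use. Sections~\ref{sec:method} and~\ref{sec:general} describe the two encodings. Section~\ref{sec:prev} discusses earlier work. Section~\ref{sec:up} proves that both encodings are arc-consistent and gives the lower bounds.

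\section{Background}\label{sec:back}

\subsection{Notations}

Throughout, $x_1,\dots,x_n$ are literals on distinct variables, $n\ge2$, and $L=\lceil\log_2(n+1)\rceil$. The literals are split into $k$ nonempty \emph{classes} of sizes $n_1,\dots,n_k$. For a total assignment, $z_i$ is the number of true literals in class $i$. A \emph{count constraint} $Q$ is a condition of the form
\[
 z=(z_1,\dots,z_k)\in S,\qquad S\subseteq\prod_{i=1}^k\{0,\dots,n_i\}.
\]

Suppose that a partial assignment makes $\ell_i$ literals of class $i$ true and $n_i-u_i$ of them false. Its \emph{box} is $R=\prod_i[\ell_i,u_i]$. The assignment extends to a solution iff $S\cap R\ne\emptyset$. In that case, an unassigned literal of class $i$ is forced to be false iff $z_i=\ell_i$ throughout $S\cap R$. It is forced to be true iff $z_i=u_i$ throughout $S\cap R$.

\subsection{Valid Translation and Unit Propagation}

A CNF $C$, which may contain auxiliary variables, is a \emph{valid translation} of $Q$ if the assignments to the input variables that extend to models of $C$ are exactly the solutions of $Q$. Its \emph{size} is its number of literal occurrences. In \cite{AMT} a translation also has a variable $v$ that represents the truth value of $Q$. To obtain that form, add $\lnot v$ to every clause and define $v$ by a circuit for $Q$.

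Unit propagation (UP) repeatedly sets a literal to true when all other literals of one of its clauses are false. A valid translation is \emph{UP-detectable} if UP reaches a conflict from every partial assignment to the inputs that has no extension to a solution. It is \emph{arc-consistent} if, in addition, UP derives all forced input literals from every other partial assignment to the inputs.

\subsection{Tseitin Transformation}

Circuits have constants, negations, and binary AND and OR gates. A \emph{monotone} circuit has no negations. By De Morgan's laws, a circuit with $T$ gates can be rewritten as a monotone circuit with at most $2T$ gates whose inputs are the original inputs and their negations. We put a circuit into a CNF in the usual way, with one variable and at most three defining clauses for each gate. Induction on the gates gives the following.

\begin{lemma}\label{lem:tseitin}
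Let $\xi$ be an input vector of a monotone circuit in a CNF. Suppose that UP ends without conflict and has set to false every input that is $0$ in $\xi$. Then it has set to false every gate whose value on $\xi$ is $0$. The same holds with true and $1$.
\end{lemma}

\subsection{Canonical Form}

A \emph{PB-system} is a conjunction of PB-constraints and congruences $\sum_ja_jx_j\equiv b\pmod M$, possibly with different moduli. Using $\lnot x=1-x$, we may assume that each variable occurs through the same literal in all of them. The \emph{column} of a literal is the vector of its coefficients. Putting literals with equal columns into one class makes the system a count constraint. Its \emph{canonical form} is the same system written in the unknowns $z_1,\dots,z_k$, together with $0\le z_i\le n_i$. Let $B$ be the bit length of this form.

If the congruences have no common integer solution, the empty clause is a translation. Otherwise
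\begin{equation}\label{eq:canon}
 S=K\cap(z^0+G\mathbb Z^k),
\end{equation}
where $K$ is the convex polytope defined by the equalities and inequalities, $z^0$ is an integer vector, and $G$ is a nonsingular integer matrix. Both $z^0$ and $G$ can be computed in polynomial time \cite[Chapter~5]{Schrijver}. When there are no congruences, $z^0=0$ and $G$ is the identity.

We use two known algorithms.
\begin{itemize}
\item \textbf{Kannan \cite{Kannan}, improving Lenstra \cite{Lenstra}.} Whether a system of linear inequalities in $k$ unknowns, of bit length $B$, has an integer solution can be decided deterministically in time $(2k)^{O(k)}B^{O(1)}$.
\item \textbf{Frank and Tardos \cite{FT}.} Given $w\in\mathbb Q^r$ and a positive integer $N$, one can find in polynomial time $w'\in\mathbb Z^r$ with $\|w'\|_\infty\le2^{4r^3}N^{r(r+2)}$ such that $w\cdot p$ and $w'\cdot p$ have the same sign for all $p\in\mathbb Z^r$ with $\|p\|_1<N$.
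\end{itemize}

\subsection{Sorters}

Both of our encodings feed each class into a sorting network. Each comparator consists of one OR gate and one AND gate, and the total size is $O(n\log n)$ \cite{AKS}. Output $y_{i,t}$ expresses $z_i\ge t$. We put $y_{i,0}=\top$ and $y_{i,n_i+1}=\bot$. By Lemma~\ref{lem:tseitin}, unless UP reaches a conflict, it derives
\begin{equation}\label{eq:forward}
 y_{i,t}\ \text{ for } t\le\ell_i,\qquad \lnot y_{i,t}\ \text{ for } t>u_i .
\end{equation}
The next lemma restates the well-known arc-consistency of sorters \cite{ES} in the form that we need.

\begin{lemma}\label{lem:criterion}
Let $C$ contain the sorters, and let every solution of $Q$ extend to a model of $C$. Suppose that the following hold whenever UP ends without conflict from a partial assignment with box $R$.
\begin{enumerate}
\item[(a)] $S\cap R\ne\emptyset$.
\item[(b)] If $z_i=\ell_i$ throughout $S\cap R$, then $y_{i,\ell_i+1}$ is false. If $z_i=u_i$ throughout $S\cap R$, then $y_{i,u_i}$ is true.
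\end{enumerate}
Then $C$ is a valid arc-consistent translation of $Q$.
\end{lemma}

\begin{proof}
By (a), a total assignment that violates $Q$ leads to a conflict. So $C$ is valid, and (a) says that it is UP-detectable.

Let $x$ be an unassigned literal of class $i$ that is forced to be false. By (b), $y_{i,\ell_i+1}$ is false. Evaluate the sorter with all unassigned literals equal to $0$. UP has made true every wire of value $1$. Changing $x$ to $1$ changes the wires along a single path from $x$ to $y_{i,\ell_i+1}$. Suppose that this path enters a comparator on wire $p$, and let $p'$ be the other input. If $p'$ has value $0$, the path leaves through $p\lor p'$. Otherwise it leaves through $p\land p'$, and UP has made $p'$ true. In both cases, once the outgoing wire is false, UP makes $p$ false. Hence UP derives $\lnot x$. Literals forced to be true are symmetric. \qed
\end{proof}

\section{Proposed Method}\label{sec:method}

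\begin{theorem}\label{thm:main}
A PB-system on $n$ variables with $k$ distinct columns, whose canonical form has bit length $B$, has an arc-consistent translation of size
\[
 O\bigl(n\log n+(2k)^kn\bigr)+(kL)^{O(k)}B^{O(1)} .
\]
A single equality or inequality with $k$ distinct coefficients has an arc-consistent translation of size $O(n\log n)+(2k)^{O(k)}n$. The implied constants are absolute. Each translation can be computed deterministically in time polynomial in the input length and the stated size bound.
\end{theorem}

We describe the encoding and bound its size here. Arc-consistency is proved in Section~\ref{sec:upmain}.

UP can evaluate any circuit once all its inputs are known. The difficulty is that a partial assignment gives only a range for each $z_i$. We therefore view each range at a resolution at which it consists of $O(k)$ cells. The location of this group of cells is known, so UP can run an integer programming circuit on it and discard the cells that have no support. When a range has shrunk, the same happens at a finer resolution. A case distinction modulo $2k$ ensures that this process cannot stall unless a solution exists.

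\subsection{Splitting the Solutions Modulo $2k$}

For $\gamma\in\{0,\dots,2k-1\}^k$, let
\[
 P_\gamma=K\cap(z^0+G\gamma+2kG\mathbb Z^k).
\]
These $(2k)^k$ sets, some of which may be empty, partition $S$. We call them \emph{parts}. When there are no congruences, a part just prescribes each $z_i$ modulo $2k$.

\begin{lemma}\label{lem:average}
The average of any $2k$ points of one part, not necessarily distinct, belongs to $S$.
\end{lemma}

\begin{proof}
The average of the points $z^0+G\gamma+2kG\lambda_j$, for $1\le j\le 2k$, is $z^0+G(\gamma+\sum_j\lambda_j)$. It lies in $K$ by convexity, so it lies in $S$ by (\ref{eq:canon}). \qed
\end{proof}

\begin{example}
The equality $101z_1-100z_2=0$ has no solution in $[1,99]\times[1,100]$. At a coarse resolution, the solutions $(0,0)$ and $(100,101)$ seem to support both ends of both ranges, so neither range would shrink. But the two solutions differ modulo $4$, and the encoding treats them separately.
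\end{example}

\subsection{Cells, Residues and Addresses}

Put $W=8k$. Fix a part $P$. Each part has its own copy of the variables below, and we write $c_P$ when the part matters. A \emph{scale} is a number $s\in\{0,\dots,L\}$. We write $\mathbf s$ for a vector of $k$ scales, and $\boldsymbol\rho$ for a vector of $k$ residues modulo $W$. The variables and their intended meanings are
\[
\begin{array}{ll}
c(i,s,t): & z\in P\text{ and }\lfloor z_i/2^s\rfloor=t\qquad(0\le t\le\lfloor n_i/2^s\rfloor),\\[2pt]
r(i,s,\rho): & z\in P\text{ and }\lfloor z_i/2^s\rfloor\equiv\rho\pmod W,\\[2pt]
q(\mathbf s,\boldsymbol\rho):\quad & z\in P\text{ and }\lfloor z_i/2^{s_i}\rfloor\equiv\rho_i\pmod W\text{ for all }i.
\end{array}
\]
We call $c(i,s,t)$ a \emph{cell} with \emph{index} $t$. For $t$ out of range it stands for $\bot$.

For a \emph{shift} $\sigma\in\{0,4k\}$, the \emph{address} of an integer $t$ is $\lfloor(t+\sigma)/W\rfloor$. The address of a cell is the address of its index, and it has at most $L$ binary digits. We use two simple facts.
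\begin{enumerate}
\item[(A1)] For a fixed shift, an integer is determined by its address and its residue modulo $W$.
\item[(A2)] The integers $t,\dots,t+4k$ have a common address for one of the two shifts. Indeed, take $\sigma=0$ if $t\bmod W<4k$, and $\sigma=4k$ otherwise.
\end{enumerate}

\subsection{Test Circuits}

For each $i,s,\sigma$, each digit position $j<L$ and each $\beta\in\{0,1\}$, define
\[
 h(i,s,\sigma,j,\beta)=\bigvee\{c(i,s,t):\text{digit $j$ of the address of $t$ is }\beta\}.
\]
For fixed $i,s,\sigma$, these $2L$ signals take $O(n_i/2^s+L)$ OR gates in total. First take the OR of the cells with each address. Then build a binary tree of ORs in which node $w$ at height $j$ collects the addresses $\alpha$ with $\lfloor\alpha/2^j\rfloor=w$. The signal for $(j,\beta)$ is the OR of the nodes at height $j$ with $w\equiv\beta\pmod2$.

Now fix $\mathbf s$, $\boldsymbol\rho$ and a vector of shifts $\boldsymbol\sigma$. Consider the following question about addresses $\alpha_1,\dots,\alpha_k$ given in binary.
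\begin{quote}
$(*)$ Let $t_i$ be the integer with address $\alpha_i$ under shift $\sigma_i$ and with residue $\rho_i$. Is there a point $p\in P$ with $\lfloor p_i/2^{s_i}\rfloor=t_i$ for all $i$?
\end{quote}
Substituting $p=z^0+G\gamma+2kG\lambda$ turns $(*)$ into an integer program in the $k$ unknowns $\lambda$. By Kannan's algorithm and the standard simulation of algorithms by circuits, $(*)$ is decided by a circuit of size $T_0=(2k)^{O(k)}(BL)^{O(1)}$.

Push the negations of this circuit to its inputs. Then replace the input ``digit $j$ of $\alpha_i$ is $\beta$'' by $h(i,s_i,\sigma_i,j,\beta)$. The result is a monotone circuit in the cells. We denote its output by $o(\mathbf s,\boldsymbol\rho,\boldsymbol\sigma)$.

\begin{lemma}\label{lem:test}
Give the cells values in $\{0,1\}$. Suppose that, for each $i$, at least one cell $c(i,s_i,t)$ has value $1$, and that all such cells have the same address $\alpha_i$ under shift $\sigma_i$. Then $o(\mathbf s,\boldsymbol\rho,\boldsymbol\sigma)$ evaluates to the answer to $(*)$.
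\end{lemma}

\begin{proof}
The signal $h(i,s_i,\sigma_i,j,\beta)$ is $1$ exactly when digit $j$ of $\alpha_i$ is $\beta$. \qed
\end{proof}

\subsection{The Clauses}

The translation contains the sorters and the circuits above. For every part and all values of the indices, it also contains
\begin{align}
 c(i,s+1,t)&\leftrightarrow c(i,s,2t)\lor c(i,s,2t+1),\label{cl:tree}\\
 r(i,s,\rho)&\leftrightarrow\bigvee_{t\equiv\rho\ (\mathrm{mod}\ W)}c(i,s,t),\label{cl:res}\\
 r(i,s_i,\rho)&\leftrightarrow\bigvee_{\boldsymbol\rho\,:\,\rho_i=\rho}q(\mathbf s,\boldsymbol\rho),\label{cl:tile}\\
 q(\mathbf s,\boldsymbol\rho)&\rightarrow o(\mathbf s,\boldsymbol\rho,\boldsymbol\sigma).\label{cl:test}
\end{align}
The parts are linked to the sorters by
\begin{equation}\label{cl:link}
 (y_{i,t}\land\lnot y_{i,t+1})\leftrightarrow\bigvee_Pc_P(i,0,t)\qquad(0\le t\le n_i).
\end{equation}
Each equivalence is written as one clause for the direction from left to right, and binary clauses for the other direction.

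\begin{proposition}\label{prop:size}
Every solution of the system extends to a model of this CNF. The CNF meets the size and time bounds of Theorem~\ref{thm:main}, where for a single constraint the coefficients are first reduced by the Frank--Tardos algorithm.
\end{proposition}

\begin{proof}
Given a solution, assign $c$, $r$ and $q$ their intended meanings, and evaluate all gates. Then (\ref{cl:tree}), (\ref{cl:res}), (\ref{cl:tile}) and (\ref{cl:link}) hold. If $q(\mathbf s,\boldsymbol\rho)$ is true, then $z\in P$, and exactly one cell is true for each class and scale. So Lemma~\ref{lem:test} applies, and $p=z$ answers $(*)$ positively. Thus (\ref{cl:test}) holds.

We have $\sum_{i,s}n_i/2^s\le2n$. Hence the signals $h$ and the clauses (\ref{cl:tree}), (\ref{cl:res}) and (\ref{cl:link}) have size $O(n+k^2L^2)$ per part. The test circuits and the clauses (\ref{cl:tile}) and (\ref{cl:test}) have size $O\bigl((2W(L+1))^k(T_0+k)\bigr)$ per part. Multiplying by $(2k)^k$ and adding the sorters gives the first bound.

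For a single constraint in canonical form, apply the Frank--Tardos algorithm to $(a_1,\dots,a_k,b)$ with $N=n+2$, and keep the classes. This preserves the sign of $\sum_ia_iz_i-b$ for all count vectors, and gives $B=(kL)^{O(1)}$. The inequality $e^x\ge x^m/m!$ with $x=L\ln2$ gives $L^m\le(2m)^m2^L$. As $2^L=O(n)$, we obtain $(kL)^{O(k)}\le(2k)^{O(k)}n$, and the second bound follows.

Every step of the construction takes time polynomial in the input length and these bounds. \qed
\end{proof}

\section{Encoding for Arbitrary Count Constraints}\label{sec:general}

Lemma~\ref{lem:average} depends on convexity. This section removes that assumption, at the cost of a factor $(\log n)^{O(k)}$.

\begin{theorem}\label{thm:general}
Let $Q$ be a count constraint with $n$ variables and $k$ classes. Suppose that a circuit with $T\ge1$ gates decides, from $L$-digit binary numbers $\ell_i$ and $u_i$, whether $S$ meets $\prod_i[\ell_i,u_i]$. Then $Q$ has an arc-consistent translation of size $O\bigl(k^3(L+1)^{2k+3}\,nT\bigr)$.
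\end{theorem}

We again give the construction and its size first. Arc-consistency is proved in Section~\ref{sec:upgeneral}.

\subsection{Translation Using Unary Counters}

The \emph{unary code} of $w\in\{0,\dots,U\}$ is the list of truth values $[w\ge1],\dots,[w\ge U]$. Monotone circuits support three operations on these codes:
\begin{enumerate}
\item any nondecreasing function of one number, using only rewiring and constants;
\item minimum and maximum, using $U$ gates;
\item addition, using a merging network with $O(U\log U)$ gates \cite{Batcher}.
\end{enumerate}
The next lemma uses these operations to remove negations.

\begin{lemma}\label{lem:negation}
Let $N=2^L$ and $d\ge1$. Let $F(v,w_1,\dots,w_d)$ be a function from $\{0,\dots,N-1\}^{d+1}$ to $\{0,1\}$ that is nondecreasing in each $w_i$. Suppose that a circuit with $T$ gates computes $F$ from binary codes. Then a monotone circuit of size
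\[
 O\bigl(dN(L+1)^d\,(T+dL\log(dN))\bigr)
\]
computes the unary code of $2v+F(v,w_1,\dots,w_d)$ from the unary codes of the arguments.
\end{lemma}

\begin{proof}
Write $\lfloor w\rfloor_s=2^s\lfloor w/2^s\rfloor$. Put $\mu_0(w)=w$, and $\mu_s(w)=\lfloor w\rfloor_s+2^{s-1}$ for $1\le s\le L$. For $0\le j\le d$ and $\mathbf s\in\{0,\dots,L\}^j$, define
\[
 \Phi_{\mathbf s}=2\Bigl(v+\sum_{i\le j}\lfloor w_i\rfloor_{s_i}\Bigr)
 +F\bigl(v,\mu_{s_1}(w_1),\dots,\mu_{s_j}(w_j),w_{j+1},\dots,w_d\bigr).
\]
All these values are below $U=2(d+1)N$. The required function is the one with $j=0$. We compute the functions $\Phi_{\mathbf s}$ by decreasing $j$.

\emph{The case $j=d$.} Put $p_0=v$, $p_i=\lfloor w_i\rfloor_{s_i}$ and $\Sigma=\sum_{i=0}^dp_i$. Push the negations of the circuit for $F$ to its inputs. On the arguments above, each input literal, and each constant, is a $0/1$-valued function $\lambda(p_i)$ of a single $p_i$. The map $p_i\mapsto2p_i+\lambda(p_i)$ is nondecreasing, whatever $\lambda$ is. So one addition gives
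\[
 2\Sigma+\lambda(p_i)=\bigl(2p_i+\lambda(p_i)\bigr)+\sum_{i'\ne i}2p_{i'} .
\]
The $d+1$ sums on the right take $O(d)$ additions, by prefix and suffix sums. Now replace each AND gate by a minimum and each OR gate by a maximum. By induction, a gate with Boolean value $g$ now computes $2\Sigma+g$. So the output is $\Phi_{\mathbf s}$. The cost is $O(UT+dLU\log U)$ for each of the $(L+1)^d$ vectors $\mathbf s$.

\emph{From $j$ to $j-1$.} Fix $\mathbf s$ of length $j-1$, and put $H_s=\Phi_{\mathbf s}+2\lfloor w_j\rfloor_s$. Then $H_0=\Phi_{\mathbf s,0}$ is already available, and $H_L=\Phi_{\mathbf s}$. We claim that
\begin{equation}\label{eq:median}
 H_s=\max\bigl(\min(H_{s-1},\Phi_{\mathbf s,s}),\ H_{s-1}-2^s\bigr)\qquad(1\le s\le L).
\end{equation}
The expressions $H_s$ and $\Phi_{\mathbf s,s}$ differ only in one argument of $F$, which is $w_j$ in the first and $\mu_s(w_j)$ in the second.
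\begin{itemize}
\item If $w_j<\mu_s(w_j)$, then $H_{s-1}=H_s$, and $H_s\le\Phi_{\mathbf s,s}$ by monotonicity.
\item If $w_j\ge\mu_s(w_j)$, then $H_{s-1}=H_s+2^s$, and $\Phi_{\mathbf s,s}\le H_s$.
\end{itemize}
In both cases (\ref{eq:median}) holds. Since $H_s\ge0$, the subtraction may be truncated at $0$. Each use of (\ref{eq:median}) therefore costs $O(U)$ gates. It is used $L\sum_{j<d}(L+1)^j<(L+1)^d$ times. \qed
\end{proof}

\subsection{Translation Using Exact Bounds}

Describe a box $R$ by $w=(u_1,\dots,u_k,n_1-\ell_1,\dots,n_k-\ell_k)$. Every $w\in\{0,\dots,N-1\}^{2k}$ describes a possibly empty box, and the box grows with $w$. Fix a class $i$, and let
\[
 g(w)=1+\max\{z_i:z\in S\cap R\},
\]
with $g(w)=0$ if $S\cap R=\emptyset$. Then $g$ is nondecreasing, and $g\le N$.

We compute the unary code of $g$ one binary digit at a time. Let $g_j=\lfloor g/2^j\rfloor$. Then $g_{L+1}=0$, and for $j=L,\dots,0$ we have
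\[
 g_j=2g_{j+1}+F_j(g_{j+1},w),\qquad\text{where}\quad F_j(v,w)=[\,g(w)\ge(2v+1)2^j\,].
\]
The function $F_j$ is nondecreasing in $w$. It asks whether $S$ meets the box obtained from $R$ by imposing $z_i\ge(2v+1)2^j-1$. So it has a circuit with $T+O(kL)$ gates, which clips the bounds and calls the given circuit once. Since $g_{j+1}<N$, we may apply Lemma~\ref{lem:negation} with $d=2k$ for each $j$. Composing the $L+1$ circuits gives a monotone circuit for the unary code of $g=g_0$.

We put this circuit into the CNF, together with the sorters. For each class $m$ and $1\le t\le n_m$, connect the input $[u_m\ge t]$ to $y_{m,t}$, and the input $[n_m-\ell_m\ge t]$ to $\lnot y_{m,n_m-t+1}$. The inputs with $t>n_m$ are $\bot$. Add the clauses
\begin{equation}\label{cl:upper}
 y_{i,t}\rightarrow[g\ge t+1]\qquad(0\le t\le n_i).
\end{equation}
Define $g'$ like $g$, with $n_i-z_i$ in place of $z_i$. Treat it in the same way, and add
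\begin{equation}\label{cl:lower}
 \lnot y_{i,n_i-t+1}\rightarrow[g'\ge t+1]\qquad(0\le t\le n_i).
\end{equation}
Doing this for every $i$ uses Lemma~\ref{lem:negation} a total of $2k(L+1)$ times. Since $N=O(n)$ and $k\le n$, each use costs $O(kn(L+1)^{2k}(T+kL^2))$. This gives the size bound of Theorem~\ref{thm:general}.

\section{Previous Work}\label{sec:prev}

\subsection{Arc-consistent Encodings}

Translations through binary decision diagrams (BDDs) \cite{ES,ANOR} record partial sums. They apply to equalities and can be made arc-consistent. With $k$ distinct coefficients, each level has at most $\prod_i(n_i+1)$ partial sums.

For inequalities, Bailleux, Boufkhad and Roussel \cite{BBR} achieve size $O(n^3\log n\log a_{\max})$, where $a_{\max}$ is the largest coefficient. Manthey, Philipp and Steinke \cite{MPS} reduce this to $O(n^2\log^2n\log a_{\max})$. Two further approaches to inequalities take advantage of few distinct coefficients. The generalized totalizer \cite{JMM} records partial sums along a tree. Ab\'{\i}o, Mayer-Eichberger and Stuckey \cite{AMS} replace variables with equal coefficients by their sum, as we do in the canonical form.

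\subsection{Non-Arc-consistent Encodings}

Translating an equality as two separate inequalities loses arc-consistency even for $k=1$. The equality $2x_1+2x_2+2x_3=3$ has no solution, yet neither of its inequalities forces a literal.

The modular translation of \cite{AMT} also loses arc-consistency for $k=1$. The equality $x_1+\cdots+x_n=n$ forces every literal, but its conversion modulo $M\le n$ forces none.

\subsection{Related Techniques}

Several ingredients of our constructions come from earlier work.
\begin{itemize}
\item Dadush, Eisenbrand and Rothvoss \cite{DER} reduce exact integer programming in dimension $k$ to approximate integer programming, given the residues of a solution modulo a number of order $k$. Our use of parts and averaging follows their idea.
\item The clauses (\ref{cl:tile}) are Bacchus's support encoding \cite{Bacchus}, applied to a table that is computed during propagation.
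\item Berkowitz \cite{Berkowitz} showed that negations can be removed cheaply on inputs of a fixed Hamming weight. Lemma~\ref{lem:test} and the case $j=d$ of Lemma~\ref{lem:negation} use this idea.
\item Hrube\v{s} and Pudl\'ak \cite{HP} simulate monotone real gates of any fixed arity by binary ones. The digit-by-digit elimination in Lemma~\ref{lem:negation} is in the spirit of their work. Their model does not charge for the range of a wire. We need all ranges to be $O(dN)$, so that the wires can be written in unary.
\end{itemize}
The algorithms of \cite{Lenstra,Kannan,DER} are given the box before they start. Our contribution is one small set of clauses on which UP does the same work for every box.

\subsection{Summary}

Table~\ref{tab} compares the translations of a single equality.

\begin{table}
\caption{Translations of an equality with a fixed number $k$ of distinct coefficients}\label{tab}
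\centering
\begin{tabular}{l@{\quad}l@{\quad}l}
Translation & Size & Always arc-consistent\\ \hline
BDD & $O(n^{k+1})$; see also Proposition~\ref{prop:bdd} & yes\\
Two inequalities \cite{BBR} & $O(n^3\log n\log a_{\max})$ & no\\
Modular \cite{AMT} & $n(\log n+\log a_{\max})^{O(1)}$ & no\\
Theorem~\ref{thm:main} & $O(n\log n)$ & yes
\end{tabular}
\end{table}

\section{Performance of Unit Propagation}\label{sec:up}

\subsection{Hardness Results}

Known results limit how far the dependence on $k$ can be improved.

First, assume the Exponential Time Hypothesis. The sparsification lemma \cite{IPZ} and the textbook reduction from 3-SAT show that Subset Sum with $n$ numbers cannot be solved in time $2^{o(n)}$ times a polynomial in the input length. Since $k\le n$, UP-detectable translations of equalities cannot be constructed in time $2^{o(k)}$ times such a polynomial. Our construction takes time $2^{O(k\log k)}$ times such a polynomial.

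Second, there is an unconditional limit. With $A=m+1$, the solutions of
\[
 \sum_{i,j=1}^m(A^i+A^{m+j})\,x_{ij}=\sum_{t=1}^{2m}A^t
\]
are the perfect matchings of $K_{m,m}$. Here $k=m^2$, and extendibility can be tested in polynomial time. By \cite{BKNW}, a UP-detectable translation gives a monotone circuit for bipartite perfect matching whose size is polynomial in that of the translation. Such circuits have size $2^{m^{\Omega(1)}}$ \cite{CGRSS}. We can pad the equality with variables that share one coefficient larger than the right-hand side. So, for a large enough constant $c$, polynomial size is impossible in general for $k=(\log n)^c$, even when extendibility is easy to test.

\subsection{Arc-consistency for the Proposed Encoding}\label{sec:upmain}

Run UP on the CNF of Section~\ref{sec:method}, from a partial assignment with box $R$. Suppose that it ends without conflict. Call a variable \emph{alive} if it has not been set to false. In each of (\ref{cl:tree}), (\ref{cl:res}) and (\ref{cl:tile}), the left side is alive iff some variable on the right side is alive.

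For a part $P$, let
\[
 D_i=\{t:c_P(i,0,t)\text{ is alive}\}.
\]
By (\ref{eq:forward}) and (\ref{cl:link}), $D_i\subseteq[\ell_i,u_i]$. By (\ref{cl:tree}), the cell $c(i,s,t)$ is alive iff $t=\lfloor v/2^s\rfloor$ for some $v\in D_i$.

\begin{lemma}\label{lem:interior}
Fix a part $P$. Either all the sets $D_i$ are empty, or none is. In the second case, let $m_i=\min D_i$ and $M_i=\max D_i$. Then there is a point $\bar z\in S$ such that, for every $i$,
\[
 m_i=\bar z_i=M_i\qquad\text{or}\qquad m_i<\bar z_i<M_i .
\]
\end{lemma}

\begin{proof}
If $D_i$ is empty, then all variables $r(i,s,\rho)$ are false. By (\ref{cl:tile}), all variables $q$ are false, and hence so are all variables $r$. By (\ref{cl:res}), all cells are false. From now on, assume that no $D_i$ is empty.

\emph{Choosing the scales.} Let $s_i$ be the least scale $s$ with
\[
 \lfloor M_i/2^s\rfloor-\lfloor m_i/2^s\rfloor\le4k .
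\]
It exists because $s=L$ qualifies. Put $e_i=2^{s_i}-1$. If $s_i>0$, the inequality fails at scale $s_i-1$, so $M_i-m_i>4k\cdot2^{s_i-1}>2ke_i$. If $s_i=0$, then $e_i=0$. Therefore
\begin{equation}\label{eq:slack}
 e_i=0\ \text{ if } m_i=M_i,\qquad e_i<\frac{M_i-m_i}{2k}\ \text{ if } m_i<M_i .
\end{equation}

By (A2), there is a shift $\sigma_i$ under which all alive cells $c(i,s_i,t)$ have the same address $\alpha_i$. Give the value $1$ to the alive cells and $0$ to the others. Lemmas~\ref{lem:tseitin} and~\ref{lem:test} then show that $o(\mathbf s,\boldsymbol\rho,\boldsymbol\sigma)$ can be alive only if the answer to $(*)$ for $\alpha_1,\dots,\alpha_k$ is positive.

\emph{Finding approximate supports.} Fix $i$ and $v\in D_i$. We claim that some $p\in P$ satisfies
\begin{equation}\label{eq:support}
 |p_i-v|\le e_i,\qquad m_j-e_j\le p_j\le M_j+e_j\quad\text{for all }j .
\end{equation}
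The cell $c(i,s_i,\lfloor v/2^{s_i}\rfloor)$ is alive. By (\ref{cl:res}) and (\ref{cl:tile}), so is some $q(\mathbf s,\boldsymbol\rho)$ with $\rho_i\equiv\lfloor v/2^{s_i}\rfloor\pmod W$. The same clauses show that, for every $j$, some cell $c(j,s_j,t_j)$ with $t_j\equiv\rho_j\pmod W$ is alive. This cell has address $\alpha_j$. By (A1), $t_j$ is the integer named in $(*)$, and $t_i=\lfloor v/2^{s_i}\rfloor$.

By (\ref{cl:test}), the output $o(\mathbf s,\boldsymbol\rho,\boldsymbol\sigma)$ is alive. So there is a point $p\in P$ with $\lfloor p_j/2^{s_j}\rfloor=t_j$ for all $j$. Since $c(j,s_j,t_j)$ is alive, $p_j$ is within distance $e_j$ of an element of $D_j$. Also $p_i$ is within distance $e_i$ of $v$. This proves (\ref{eq:support}).

\emph{Averaging.} For each $i$, choose one such point for $v=m_i$ and one for $v=M_i$. Let $\bar z$ be the average of these $2k$ points. By Lemma~\ref{lem:average}, $\bar z\in S$. In coordinate $i$, one of the points is at least $M_i-e_i$, and all of them are at least $m_i-e_i$. Together with the symmetric upper bounds, this gives
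\[
 m_i+\frac{M_i-m_i}{2k}-e_i\ \le\ \bar z_i\ \le\ M_i-\frac{M_i-m_i}{2k}+e_i .
\]
The lemma now follows from (\ref{eq:slack}). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:size}, it remains to check conditions (a) and (b) of Lemma~\ref{lem:criterion}. Note that if $c_P(i,0,t)$ is false for every part $P$, then (\ref{cl:link}) leaves the clause $y_{i,t}\rightarrow y_{i,t+1}$.

(a) Suppose that $D_1$ is empty for every part. Then these implications lead from $y_{1,0}=\top$ to $y_{1,n_1+1}=\bot$, and UP reaches a conflict, contrary to assumption. So some part has nonempty sets $D_i$, and Lemma~\ref{lem:interior} gives a point of $S\cap R$.

(b) Suppose that $z_i=\ell_i$ throughout $S\cap R$. For a part with nonempty sets $D_j$, the point of Lemma~\ref{lem:interior} has $\bar z_i=\ell_i\le m_i$. This is possible only if $m_i=M_i=\ell_i$. Hence $c_P(i,0,t)$ is false for every part $P$ and every $t>\ell_i$. Starting from $y_{i,n_i+1}=\bot$, UP makes $y_{i,n_i},\dots,y_{i,\ell_i+1}$ false in turn.

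If $z_i=u_i$ throughout $S\cap R$, the same argument shows that $c_P(i,0,t)$ is false for every $P$ and every $t<u_i$. Starting from $y_{i,0}=\top$, UP makes $y_{i,1},\dots,y_{i,u_i}$ true. \qed
\end{proof}

\subsection{UP for Arbitrary Count Constraints}\label{sec:upgeneral}

\begin{proof}[of Theorem~\ref{thm:general}]
Under a solution with count vector $z$, the inputs of the monotone circuits describe the box $\{z\}$. So $g=z_i+1$ and $g'=n_i-z_i+1$, and the clauses (\ref{cl:upper}) and (\ref{cl:lower}) hold. Thus every solution extends to a model.

Suppose that UP ends without conflict from a partial assignment with box $R$, described by $w$. By (\ref{eq:forward}), every circuit input that is $0$ in the unary code of $w$ is false. By Lemma~\ref{lem:tseitin}, the output $[g\ge t+1]$ is false for all $t\ge g(w)$. For $t=0$, (\ref{cl:upper}) is a unit clause, so $g(w)\ge1$. This is condition (a) of Lemma~\ref{lem:criterion}.

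The other clauses (\ref{cl:upper}) make $y_{i,t}$ false for every $t$ above the largest value of $z_i$ on $S\cap R$. Likewise, (\ref{cl:lower}) makes $y_{i,t}$ true for every $t$ up to the smallest value. This implies condition (b). \qed
\end{proof}

\begin{corollary}\label{cor:iff}
For a family of count constraints with $n$ variables and $k=O(\log n/\log\log n)$ classes, the following are equivalent.
\begin{enumerate}
\item The constraints have arc-consistent translations of size $n^{O(1)}$.
\item Each constraint has a circuit of size $n^{O(1)}$ that decides whether a given partial assignment extends to a solution.
\end{enumerate}
\end{corollary}

\begin{proof}
UP runs in polynomial time, so the first statement implies the second. Conversely, a polynomial-size circuit can clip a box to $\prod_i[0,n_i]$, reject it if it is empty, and otherwise produce a partial assignment with that box. So Theorem~\ref{thm:general} applies with $T=n^{O(1)}$. For these values of $k$ we have $(L+1)^{2k+3}=n^{O(1)}$. \qed
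\end{proof}

\subsection{Comparison with Decision Diagrams}

No choice of variable order gives BDD translations the size bound of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:bdd}
Let $k=2r\ge4$ and $n=km$, where $m$ is a positive multiple of $4$. There is an equality on $n$ variables with $k$ distinct coefficients for which every ordered BDD has at least $(m/2^{r+2})^r$ nodes. For fixed $k$, this is $\Omega(n^{k/2})$.
\end{proposition}

\begin{proof}
Let $A=nk^r$ and $a_i=\sum_{j=0}^{r-1}i^jA^j$ for $1\le i\le k$. Take $k$ classes of size $m$, put $\delta_i=z_i-m/2$, and consider the equality $\sum_ia_i\delta_i=0$. We have $|\sum_ii^j\delta_i|<A$ for $j<r$, so the equality is equivalent to
\begin{equation}\label{eq:vandermonde}
 \sum_{i=1}^ki^j\delta_i=0\qquad(0\le j<r).
\end{equation}
By the Vandermonde determinant, two solutions $\delta$ that agree in $r$ coordinates are equal.

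Let $\lambda(X)$ be a polynomial of degree less than $r$ with integer coefficients in $[0,m/2^{r+2}]$. Define $\delta$ by $\sum_i\delta_iX^i=X(1-X)^r\lambda(X)$. This polynomial vanishes to order at least $r$ at $1$, so $\delta$ satisfies (\ref{eq:vandermonde}). Also $|\delta_i|\le m/4$. We obtain at least $(m/2^{r+2})^r$ such solutions.

Given a variable order, cut it at the first point where $r$ classes have had at least $m/2$ of their variables read. In each of these $r$ classes, keep $m/2$ variables before the cut free. In each other class, keep $m/2$ variables after the cut free. Fix the remaining variables so that $m/4$ of them are true in every class. Each solution $\delta$ above is realized by an assignment to the free variables.

Suppose that the assignments for $\delta$ and $\delta'$ reach the same node at the cut. Following the first before the cut and the second after it gives a solution that agrees with each of $\delta$ and $\delta'$ in $r$ coordinates. Hence $\delta=\delta'$. \qed
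\end{proof}

\section{Conclusion and Future Work}

For a fixed number of distinct coefficients, a PB equality has an arc-consistent translation consisting of sorting networks and a part of linear size. For count constraints with $O(\log n/\log\log n)$ classes, unit propagation on polynomial-size CNFs is as strong as arbitrary polynomial-size circuits.

The dependence on $k$ is not settled. We do not know whether equalities have arc-consistent translations of size $2^{O(k)}n^{O(1)}$, which would extend the polynomial range to $k=O(\log n)$. The encodings have not been implemented. A practical version would need fewer parts, and test circuits designed for the given coefficients.

\begin{thebibliography}{99}
\small
\bibitem{AMT} Aavani, A., Mitchell, D., Ternovska, E.: A family of encodings for translating pseudo-Boolean constraints into SAT. arXiv:1104.1479 (2011)
\bibitem{AMS} Ab\'{\i}o, I., Mayer-Eichberger, V., Stuckey, P.: Encoding linear constraints into SAT. arXiv:2005.02073 (2020)
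\bibitem{ANOR} Ab\'{\i}o, I., Nieuwenhuis, R., Oliveras, A., Rodr\'{\i}guez-Carbonell, E., Mayer-Eichberger, V.: A new look at BDDs for pseudo-Boolean constraints. J. Artif. Intell. Res. 45 (2012)
\bibitem{AKS} Ajtai, M., Koml\'os, J., Szemer\'edi, E.: Sorting in $c\log n$ parallel steps. Combinatorica 3 (1983)
\bibitem{Bacchus} Bacchus, F.: GAC via unit propagation. In: CP (2007)
\bibitem{BBR} Bailleux, O., Boufkhad, Y., Roussel, O.: New encodings of pseudo-Boolean constraints into CNF. In: SAT (2009)
\bibitem{Batcher} Batcher, K.E.: Sorting networks and their applications. In: AFIPS Spring Joint Computer Conference (1968)
\bibitem{Berkowitz} Berkowitz, S.J.: On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto (1982)
\bibitem{BKNW} Bessiere, C., Katsirelos, G., Narodytska, N., Walsh, T.: Circuit complexity and decompositions of global constraints. In: IJCAI (2009)
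\bibitem{CGRSS} Cavalar, B., G\"o\"os, M., Riazanov, A., Sofronova, A., Sokolov, D.: Monotone circuit complexity of matching. arXiv:2507.16105 (2025)
\bibitem{DER} Dadush, D., Eisenbrand, F., Rothvoss, T.: From approximate to exact integer programming. In: IPCO (2023)
\bibitem{ES} E\'en, N., S\"orensson, N.: Translating pseudo-Boolean constraints into SAT. J. Satisf. Boolean Model. Comput. 2 (2006)
\bibitem{FT} Frank, A., Tardos, \'E.: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7 (1987)
\bibitem{HP} Hrube\v{s}, P., Pudl\'ak, P.: A note on monotone real circuits. Inf. Process. Lett. 131 (2018)
\bibitem{IPZ} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63 (2001)
\bibitem{JMM} Joshi, S., Martins, R., Manquinho, V.: Generalized totalizer encoding for pseudo-Boolean constraints. In: CP (2015)
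\bibitem{Kannan} Kannan, R.: Minkowski's convex body theorem and integer programming. Math. Oper. Res. 12 (1987)
\bibitem{Lenstra} Lenstra, H.W., Jr.: Integer programming with a fixed number of variables. Math. Oper. Res. 8 (1983)
\bibitem{MPS} Manthey, N., Philipp, T., Steinke, P.: A more compact translation of pseudo-Boolean constraints into CNF such that generalized arc consistency is maintained. In: KI (2014)
\bibitem{Schrijver} Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
\end{thebibliography}

\end{document}
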